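# Lur'e systems with feedthrough: an exact criterion for solvability under every continuous output map

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Lur'e system with feedthrough $D$ and nonlinearity $f$, the feedback signal $u$ solves the algebraic equation $u=f(w+Du)$, where $w$ is determined by the state and the input. Let $G(w)$ be its solution set. For continuous, time-independent $f$ with $I-Df$ radially unbounded, we determine when $\dot x\in G(h(t,x))$ is locally solvable for every continuous output map $h$. This is so if, and only if, there is a function $H(w,\eta)$, upper semicontinuous in $w$ and Lipschitz and positively homogeneous in $\eta$, whose Fréchet subgradients with respect to $\eta$ all lie in $G(w)$. The equivalence holds for every locally bounded set-valued map with closed graph in finite dimensions. For such maps it unifies the upper and lower semicontinuous existence theorems and supplies a converse. Under measurability and local boundedness assumptions, sufficiency extends to time-varying $f$ and yields existence and the blow-up property for forced Lur'e systems. Necessity is not asserted for a fixed output map.

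**Keywords.** Algebraic loops, differential inclusions, existence of solutions, feedthrough, Fréchet subdifferential, Lur'e systems

**MSC (2020).** 34A09, 34A12, 34A60, 47H10, 49J52, 93C10.

## 1 Introduction

A Lur'e system consists of a linear system in feedback with a static nonlinearity. When the linear part has feedthrough, the interconnection contains an algebraic loop, and even the existence of solutions is in doubt. We study this problem for

$$
\begin{aligned}
\dot x(t)&=Ax(t)+Bf(t,y(t))+B_{\rm e}v(t),\qquad x(t_0)=x^0,\\
y(t)&=Cx(t)+Df(t,y(t))+D_{\rm e}v(t),
\end{aligned}\tag{1.1}
$$

with state $x(t)\in\mathbb R^n$, input $v\in L^\infty_{\rm loc}$ and a Carathéodory function $f:\mathbb R_+\times\mathbb R^p\to\mathbb R^m$. The loop is described by

$$
F_t(\xi):=\xi-Df(t,\xi),\qquad G_t(w):=f(t,F_t^{-1}(w))=\{u\in\mathbb R^m:u=f(t,w+Du)\}.
$$

Guiver and Logemann [11, Theorem 4.10] prove existence, under local boundedness assumptions, when the sets $G_t(w)$ are nonempty and convex. Convexity excludes even a loop with exactly three solutions. On the other hand, it has the attraction of being a property of the loop, which can be checked without knowing the dynamics around it. This suggests three questions.

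- (a) Can convexity be dropped when $f$ is bounded, so that Brouwer's theorem solves the algebraic equation at every instant?
- (b) Exactly which loops have solutions whatever continuous output map feeds them?
- (c) What is the answer to (b) if the state equation may depend on $y$ through a second, arbitrary, nonlinearity?

These questions lead to upper semicontinuous differential inclusions with nonconvex values, for which existence is a long-standing problem (see the introduction of [13]). Besides the classical convex theorem, there is the theorem of Bressan [5] and Łojasiewicz [17] for lower semicontinuous maps. Mixed results, going back to Olech [19], impose one or the other hypothesis at each point [18, 20]. Bielawski and Górniewicz [4] reduce implicit equations with zero-dimensional solution sets to the lower semicontinuous case by index theory. All these conditions are sufficient only. The results in [7, 12, 13] use the particular way in which the right-hand side is coupled to the state, and so do not address (b).

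The answer to (a) is negative (Example 3.1). Our main result, Theorem 4.1, answers (b) for time-independent $f$ with $F$ radially unbounded. The system

$$
\dot x=f(y),\qquad y=h(t,x)+Df(y),\qquad x(0)=0 \tag{1.2}
$$

is locally solvable for every continuous $h$ precisely when $G$ has a *Hamiltonian*, that is, a function $H$ as in the abstract. Convex-valued upper semicontinuous maps give Hamiltonians which are convex in $\eta$, and lower semicontinuous maps give concave ones. In general neither property is required. Theorem 4.2 carries sufficiency over to (1.1) and contains [11, Theorem 4.10]. Corollary 4.4 answers (c), under the same assumptions as for (b): a lower semicontinuous multivalued selection of $F^{-1}$ is then necessary as well as sufficient.

Several ingredients are borrowed. The sufficiency proof patches functions together on disjoint sets of times, following Antosiewicz and Cellina [1] and Fryszkowski [10]. It also uses points of weak-to-strong continuity, as in the Baire category approach to differential inclusions [15]. In the necessity proof, the definition of $H$ is suggested by differential games [16], and the cells in Lemma 4.6 resemble those used for directionally continuous selections [6].

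Section 2 contains preliminaries and Section 3 the basic concepts. The main results are stated and proved in Section 4. Section 5 shows how to check the criterion, and two proofs are deferred to the Appendix.

## 2 Preliminaries

Norms on finite-dimensional spaces are Euclidean, $\overline{\mathbb B}(z,r)$ is the closed ball, and $s^+:=\max\{s,0\}$. We use standard results on measurable set-valued maps, including the existence of measurable minimisers and Filippov's selection theorem [2, Chapter 8].

We also need Ky Fan's inequality [9]. Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\gamma:X\times X\to\mathbb R$ is lower semicontinuous in its first variable, concave in its second and zero on the diagonal, then $\gamma(u,\cdot)\le0$ for some $u\in X$.

The *Fréchet subdifferential* of $\phi:\mathbb R^m\to\mathbb R$ at $\eta$ is the possibly empty set

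$$
\partial\phi(\eta):=\{u:\ \phi(\eta+e)\ge\phi(\eta)+\langle u,e\rangle+o(\|e\|)\text{ as }e\to0\}.
$$

We call $\phi$ *subordinate* to a compact set $S\subset\mathbb R^m$ if it is Lipschitz and positively homogeneous (of degree one), and $\partial\phi(\eta)\subset S$ for every $\eta$. By Rademacher's theorem, $S$ is then nonempty and $\max_{u\in S}\|u\|$ is a Lipschitz constant for $\phi$.

The first statement below is a version of the decrease principle [8, Chapter 3].

**Lemma 2.1.** *Let $S\subset\mathbb R^m$ be nonempty and compact.*

**(1)** *A Lipschitz, positively homogeneous $\phi$ is subordinate to $S$ if, and only if,*

$$
\min_{\|e\|\le1}\big(\phi(\eta+re)-r\langle e,u\rangle\big)\le\phi(\eta)-r\operatorname{dist}(u,S)\quad\forall\,\eta,u\in\mathbb R^m,\ \forall\,r\ge0.\tag{2.1}
$$

**(2)** *The pointwise infimum of a nonempty family of functions subordinate to $S$ is subordinate to $S$.*

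**(3)** *If $K\subset S$ is nonempty, compact and convex, then $\eta\mapsto\max_{u\in K}\langle\eta,u\rangle$ is subordinate to $S$.*

*Proof.* (1) Let $\phi$ be subordinate to $S$. We may assume that $r>0$ and $u\notin S$. For $0<\kappa<\operatorname{dist}(u,S)$ and $\varepsilon>0$, minimise

$$
d\mapsto\phi(\eta+d)-\langle d,u\rangle+\kappa(\|d\|^2+\varepsilon^2)^{1/2}
$$

over $\overline{\mathbb B}(0,r)$. An interior minimiser would give a subgradient of $\phi$ within distance $\kappa$ of $u$. So the minimiser has norm $r$. Comparison with $d=0$ bounds the left-hand side of (2.1) by $\phi(\eta)-\kappa r+\kappa\varepsilon$, and (2.1) follows.

Conversely, if $u\in\partial\phi(\eta)$, the left-hand side of (2.1) is at least $\phi(\eta)+o(r)$, whence $u\in S$.

(2) The family has a common Lipschitz constant, and (2.1) passes to infima.

(3) Every subgradient of the support function of $K$ belongs to $K$. ∎

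The next lemma is proved in the Appendix.

**Lemma 2.2.** *Let $\phi$ be Lipschitz and positively homogeneous, $u_0\in\partial\phi(\eta_0)$ and $\delta>0$. There is a nonempty compact convex set $Q$ such that*

$$
\min_{q\in Q}\langle\eta,q\rangle\le\phi(\eta)\quad\forall\,\eta\in\mathbb R^m,\qquad
\{q\in Q:\langle\eta_0,q\rangle\le\phi(\eta_0)\}\subset\overline{\mathbb B}(u_0,\delta).
$$

## 3 Algebraic loops: definitions and concepts

A *solution* of (1.1) on $[t_0,\tau)$ is a pair $(x,y)$ satisfying the initial condition and, almost everywhere, both equations, with $x$ locally absolutely continuous and $y$, $f(\cdot,y(\cdot))$ locally integrable. Every solution extends to a maximally defined one [11, Proposition 3.1]. We use the two boundedness assumptions of [11].

**(L1)** For every compact $T\subset\mathbb R_+$, we have $\inf_{t\in T}\|F_t(\xi)\|\to\infty$ as $\|\xi\|\to\infty$.

**(L2)** For every compact $K\subset\mathbb R^p$, the function $t\mapsto\sup_{\xi\in K}\|f(t,\xi)\|$ is locally integrable.

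Let $W$ be a subspace of $\mathbb R^p$. A map $G:W\rightrightarrows\mathbb R^m$ is *regular* if it has closed graph and maps bounded sets to bounded sets. Empty values are allowed. Under (L1), each $G_t|_W$ is regular.

A regular map $G$ has the *Peano property* if, for every continuous $h:\mathbb R\times\mathbb R^m\to W$, the problem

$$
\dot x(t)\in G(h(t,x(t)))\quad\text{a.e.},\qquad x(0)=0\tag{3.1}
$$

has an absolutely continuous solution on some interval $[0,\tau]$ with $\tau>0$.

For a time-independent loop, (3.1) is equivalent to (1.2). The latter is itself of the form (1.1), with output $(y,x)$, nonlinearity $(f(y),h(t,x))$ and feedthrough $\left(\begin{smallmatrix}D&I\\0&0\end{smallmatrix}\right)$.

A *Hamiltonian* of a regular map $G$ is a function $H:W\times\mathbb R^m\to\mathbb R$ such that

**(H1)** $H(\cdot,\eta)$ is upper semicontinuous for every $\eta\in\mathbb R^m$;

**(H2)** $H(w,\cdot)$ is subordinate to $G(w)$ for every $w\in W$.

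The following example shows that pointwise solvability of the loop does not give existence, even for (1.1) with a bounded, globally Lipschitz, time-independent nonlinearity.

**Example 3.1.** Let $\operatorname{sat}$ be the projection of $\mathbb R$ onto $[-1,1]$ and consider

$$
\begin{gathered}
\dot x_1=\operatorname{sat}y_1,\qquad\dot x_2=1-|\operatorname{sat}y_1|,\qquad x(0)=0,\\
y_1=-x_1+\operatorname{sat}y_1+(\operatorname{sat}y_2)(\operatorname{sat}y_3),\qquad y_2=x_2,\qquad y_3=v.
\end{gathered}
$$

This is (1.1) with $f(\xi)=\big(\operatorname{sat}\xi_1,\ 1-|\operatorname{sat}\xi_1|,\ (\operatorname{sat}\xi_2)(\operatorname{sat}\xi_3)\big)$. Choose a continuous $v$ with $|v|\le1$ which is approximately differentiable at almost no point of $[0,1]$, see [14].

Suppose that there is a solution on $[0,\tau)$, where $\tau\le1$. Then $0\le x_2\le1$ and $y_1-\operatorname{sat}y_1=x_2v-x_1$. The set where $x_2>0$ and $v=x_1/x_2$ is null, because $x_1/x_2$ is differentiable almost everywhere on $\{x_2>0\}$. Hence $|y_1|>1$ and $\dot x_2=0$ almost everywhere on $\{x_2>0\}$, and so $x_2\equiv0$. Now

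$$
x_1\dot x_1=-(y_1-\operatorname{sat}y_1)\operatorname{sat}y_1\le0,
$$

so $x_1\equiv0$. But then $\operatorname{sat}y_1=0$ and $\dot x_2=1$ almost everywhere, a contradiction. ◇

## 4 Algebraic loops: existence results

The following is our main result.

**Theorem 4.1.** *For a regular map $G:W\rightrightarrows\mathbb R^m$, the following statements are equivalent.*

**(1)** *$G$ has the Peano property.*

**(2)** *$G$ has a Hamiltonian.*

**(3)** *Let $J$ be any compact interval and let $\Phi:L^1(J,\mathbb R^m)\to L^\infty(J,W)$ be any map with bounded range such that $\Phi(u_k)\to\Phi(u)$ almost everywhere whenever $u_k\to u$ weakly. Then there exists $u$ with $u(t)\in G(\Phi(u)(t))$ for almost every $t\in J$.*

For time-varying nonlinearities we have the following.

**Theorem 4.2.** *Assume (L1) and (L2), and set $W:=\operatorname{im}(C,D_{\rm e})$. Suppose that each $G_t|_W$ has a Hamiltonian $H_t$, and that $t\mapsto H_t(w(t),\eta)$ is measurable for all $\eta$ and all measurable $w:\mathbb R_+\to W$. Let $v\in L^\infty_{\rm loc}$, $t_0\ge0$ and $x^0\in\mathbb R^n$.*

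**(1)** *System (1.1) has a solution.*

**(2)** *If a maximally defined solution has a bounded interval of definition $[t_0,\tau)$, then $\|x(t)\|\to\infty$ as $t\uparrow\tau$.*

**Remark 4.3.** **(a)** If every $G_t(w)$, $w\in W$, is nonempty and convex, take $H_t(w,\eta)=\max_{u\in G_t(w)}\langle\eta,u\rangle$. This recovers [11, Theorem 4.10].

If $\Gamma(w)\subset G(w)$ is nonempty and $\Gamma$ is lower semicontinuous, then $\inf_{u\in\Gamma(w)}\langle\eta,u\rangle$ is a Hamiltonian, by Lemma 2.1. In the mixed case, $\Gamma$ is lower semicontinuous on an open set and upper semicontinuous with compact convex value at every other point. One then uses the infimum on the open set and the maximum elsewhere.

**(b)** The map $\Phi$ in Theorem 4.1 need not be causal or finite-dimensional. Thus a loop which passes the test (1.2) can also be closed around delay equations or boundary value problems whose input-output maps are as in statement (3).

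**(c)** Necessity uses all continuous maps $h$. It does not hold for fixed matrices in (1.1), and we do not claim it when only linear output maps are admitted. ◇

The next corollary, proved in the Appendix, is a converse to the theorem of Bressan and Łojasiewicz.

**Corollary 4.4.** *Let $F:\mathbb R^p\to\mathbb R^p$ be continuous and radially unbounded. The problem*

$$
\dot x=g(t,x,y),\qquad F(y)=h(t,x),\qquad x(0)=0\in\mathbb R^n
$$

*has a local solution, with $x$ absolutely continuous and $y$ measurable, for all $n$ and all continuous $g$ and $h$ if, and only if, there is a lower semicontinuous map $\Gamma$ on $\mathbb R^p$ with nonempty closed values $\Gamma(w)\subset F^{-1}(w)$.*

### 4.1 Sufficiency of a Hamiltonian

Let $J$ be a compact interval and $\rho\in L^1(J)$ with $\rho\ge1$. Set

$$
Y:=L^1(J,\rho\,{\rm d}t;\mathbb R^m),\qquad X:=\{u\in L^1(J,\mathbb R^m):\|u(t)\|\le\rho(t)\text{ a.e.}\}.
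$$

Under the pairing $\langle\eta,u\rangle_J:=\int_J\langle\eta,u\rangle\,{\rm d}t$, the set $X$ is the unit ball of $Y^*$. We give it the weak\* topology, which is compact and metrisable. The pairing is continuous on $Y\times X$, and convergence in $X$ implies weak convergence in $L^1$.

**Proposition 4.5.** *For $t\in J$, let $G_t:W\rightrightarrows\mathbb R^m$ be regular with Hamiltonian $H_t$. For $u\in X$, let $w_u:J\to W$ be measurable. Assume that*

- *$w_{u_k}\to w_u$ almost everywhere whenever $u_k\to u$ in $X$;*
- *for each $u\in X$, we have $G_t(w_u(t))\subset\overline{\mathbb B}(0,\rho(t))$ for almost every $t$;*
- *$t\mapsto G_t(w_u(t))$ and $t\mapsto H_t(w_u(t),\eta)$ are measurable for all $u\in X$ and $\eta\in\mathbb R^m$.*

*Then there exists $u\in X$ such that $u(t)\in G_t(w_u(t))$ for almost every $t\in J$.*

*Proof.* We suppress the argument $t$ in integrands. If $u_k\to u$ in $X$ and $\eta_k\to\eta$ in $Y$, then

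$$
\int_J\big(H_t(w_{u_k},\eta_k)-H_t(w_u,\eta)\big)^+{\rm d}t\to0.\tag{4.1}
$$

Indeed, replacing $\eta_k$ by $\eta$ changes the integral by at most $\|\eta_k-\eta\|_Y$. The new integrand is bounded by $2\rho\|\eta\|$ and tends to zero almost everywhere by (H1). Consequently,

$$
\Lambda(u,\eta):=\int_JH_t(w_u,\eta)\,{\rm d}t-\langle\eta,u\rangle_J
$$

is upper semicontinuous on $X\times Y$.

*Step 1: a minimal set.* Call a closed set $Z\subset X$ *removable* if there is a continuous $\eta:X\to Y$ with $\Lambda(u,\eta(u))<0$ for all $u\in Z$. The empty set is removable.

The set $X$ is not. For continuous $\eta$, Ky Fan's inequality applied to $\langle\eta(u),u-u'\rangle_J$ gives $u\in X$ with $\langle\eta(u),u\rangle_J=-\|\eta(u)\|_Y$. Since $H_t(w_u,\eta(u))\ge-\rho\|\eta(u)\|$, it follows that $\Lambda(u,\eta(u))\ge0$.

The sets $\{u:\Lambda(u,\eta(u))<0\}$ are open. By compactness, the intersection of a chain of non-removable closed sets is therefore non-removable. Zorn's lemma provides a minimal non-removable closed set $Z\ne\emptyset$.

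*Step 2: the candidate solution.* The set $X$ is bounded in the Hilbert space $L^2(J,{\rm d}t/\rho;\mathbb R^m)$, and convergence in $X$ implies weak convergence there. So the Hilbert norm is lower semicontinuous on $Z$. By Baire's theorem its restriction to $Z$ has a point of continuity $u_0$. Every sequence in $Z$ converging to $u_0$ then converges in the Hilbert norm, and hence in $L^1$.

Define

$$
d(u):=\int_J\operatorname{dist}\big(u_0,G_t(w_u)\big)\,{\rm d}t.
$$

Regularity and Fatou's lemma show that $d$ is lower semicontinuous. We have to prove that $d(u_0)=0$. Suppose instead that $c:=d(u_0)/3>0$. We shall show that $Z$ is removable.

Choose a relatively open neighbourhood $U$ of $u_0$ in $Z$ on which $d(u)>2c$ and $\|u-u_0\|_{L^1}<c$. By minimality, there is a continuous $\eta:X\to Y$ such that $\lambda(u):=\Lambda(u,\eta(u))$ is negative on $Z\setminus U$. The function $\lambda$ is bounded above, and $\{u\in Z:\lambda(u)\ge0\}$ is a compact subset of $U$. Hence there is a continuous $r:X\to\mathbb R_+$, vanishing on $Z\setminus U$, such that

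$$
\lambda(u)<cr(u),\qquad r(u)d(u)\ge2cr(u),\qquad r(u)\|u-u_0\|_{L^1}\le cr(u)\quad\forall\,u\in Z.\tag{4.2}
$$

*Step 3: descent at each point.* For measurable $e:J\to\overline{\mathbb B}(0,1)$ and $u\in X$, put

$$
\begin{aligned}
g_e(u)&:=H_t\big(w_u,\eta(u)+r(u)e\big)-r(u)\langle e,u_0\rangle\in L^1(J),\\
\Psi_e(u)&:=\int_Jg_e(u)\,{\rm d}t-\langle\eta(u),u\rangle_J+cr(u).
\end{aligned}
$$

By (4.1), $\Psi_e$ is upper semicontinuous. The last inequality in (4.2) gives

$$
\Lambda\big(u,\eta(u)+r(u)e\big)\le\Psi_e(u)\quad\forall\,u\in Z.\tag{4.3}
$$

Fix $u\in Z$ and apply (2.1) at almost every $t$, with $S=G_t(w_u(t))$, the vector $u_0(t)$ and the radius $r(u)$. A measurable choice of minimiser $e$ satisfies

$$
\Psi_e(u)\le\lambda(u)-r(u)d(u)+cr(u)\le\lambda(u)-cr(u)<0.
$$

Thus finitely many open sets $\{\Psi_{e_i}<0\}$, $i=1,\dots,N$, cover $Z$.

*Step 4: patching.* Add $X\setminus Z$ to this cover, with index $0$ and $e_0:=0$. Take a continuous partition of unity $p_0,\dots,p_N$ on $X$ with supports in the respective sets. Put $P_{-1}:=0$ and $P_i:=p_0+\dots+p_i$.

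For $k\in\mathbb N$, let $\chi_{ik}(u)$ be the indicator function of the set of $t\in J$ for which the fractional part of $kt$ lies in $[P_{i-1}(u),P_i(u))$. Then

$$
e^k(u):=\sum_{i=0}^N\chi_{ik}(u)e_i
$$

defines a continuous map $X\to Y$. As $Z$ is not removable, (4.3) gives $u_k\in Z$ with $\Psi_{e^k(u_k)}(u_k)\ge0$.

Pass to a subsequence with $u_k\to u\in Z$. By averaging of periodic functions, $\chi_{ik}(u_k)$ converges weak\* in $L^\infty(J)$ to the constant $p_i(u)$. Moreover, by (4.1),

$$
\int_Jg_{e^k(u_k)}(u_k)\,{\rm d}t=\sum_i\int_J\chi_{ik}(u_k)g_{e_i}(u_k)\,{\rm d}t\le\sum_i\int_J\chi_{ik}(u_k)g_{e_i}(u)\,{\rm d}t+o(1).
$$

In the limit, $0\le\sum_ip_i(u)\Psi_{e_i}(u)$. But $p_0(u)=0$, and $\Psi_{e_i}(u)<0$ whenever $i\ge1$ and $p_i(u)>0$. This contradiction completes the proof. ∎

*Proof of Theorem 4.1, (2) ⇒ (3) ⇒ (1).* For the first implication, apply Proposition 4.5 with $w_u=\Phi(u)$ and a sufficiently large constant $\rho$. For the second, take $J=[0,1]$ and

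$$
\Phi(u)(t):=h\Big(t,\pi\Big(\int_0^tu(s)\,{\rm d}s\Big)\Big),
$$

where $\pi$ is the projection onto the closed unit ball. The primitive of the function $u$ provided by (3) solves (3.1) for small $t$. ∎

*Proof of Theorem 4.2.* Let $R>0$ and let $T\subset\mathbb R_+$ be a compact interval. By (L1) and (L2), there are a compact set $K$ and $\rho\in L^1(T)$, $\rho\ge1$, such that

$$
F_t^{-1}(Cx+D_{\rm e}v(t))\subset K,\qquad G_t(Cx+D_{\rm e}v(t))\subset\overline{\mathbb B}(0,\rho(t))\tag{4.4}
$$

for almost every $t\in T$ and all $\|x\|\le R$.

(1) Take $R=\|x^0\|+1$ and $T=[t_0,t_0+1]$, and set

$$
x_u(t):=e^{A(t-t_0)}x^0+\int_{t_0}^te^{A(t-s)}\big(Bu(s)+B_{\rm e}v(s)\big)\,{\rm d}s.
$$

Choose $J=[t_0,t_1]\subset T$ so short that $\|x_u(t)\|\le R$ for all $t\in J$ and $u\in X$. Proposition 4.5 applies to $w_u:=Cx_u+D_{\rm e}v$. Here $t\mapsto G_t(w_u(t))$ is measurable because it is the zero set of a Carathéodory function. For the resulting $u$, the function $y:=w_u+Du$ satisfies $u=f(\cdot,y)$ and is essentially bounded by (4.4). So $(x_u,y)$ is a solution.

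(2) Suppose that $\liminf_{t\uparrow\tau}\|x(t)\|<R-1$ for some $R$. By (4.4), $\|\dot x\|$ is bounded by a fixed function in $L^1(t_0,\tau)$ wherever $\|x\|\le R$. Hence $\|x(t)\|\le R$ for all $t$ close to $\tau$. Then $\dot x$, $y$ and $f(\cdot,y)$ are integrable on $[t_0,\tau)$. Statement (1), applied at time $\tau$ with state $x(\tau-)$, extends the solution, a contradiction. ∎

### 4.2 Necessity of a Hamiltonian

Let $G$ be regular with the Peano property. We shall define $H(w,\eta)$ as the greatest average of $\langle\eta,\dot x\rangle$ which can be forced on all solutions by output maps arbitrarily close to $w$. The main difficulty is to turn such averaged constraints into a constraint on $\dot x(t)$ itself.

Let $\Omega$ be the open unit ball of $\mathbb R^{1+m}$. For $w\in W$ and $\varepsilon\in(0,1]$, let $\mathcal N(w,\varepsilon)$ consist of the continuous $h:\mathbb R^{1+m}\to W$ with $\sup\|h-w\|\le\varepsilon$. An *$h$-arc* is a curve $z(t)=(t,x(t))$, $t\in[a,b]$, with $x$ absolutely continuous and $\dot x\in G(h(z))$ almost everywhere.

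Let $L\ge1$ bound the norms of all elements of $G(w')$ for $\|w'-w\|\le1$. For $h\in\mathcal N(w,\varepsilon)$, every $h$-arc has $\|\dot x\|\le L$.

A continuous $V:\mathbb R^{1+m}\to\mathbb R$ is *enforceable at $w$* on an open set $O$ if, for all $\varepsilon\in(0,1]$ and $\sigma>0$, there is $h\in\mathcal N(w,\varepsilon)$ such that

$$
V(z(b))-V(z(a))\ge-\sigma\quad\text{for every $h$-arc }z:[a,b]\to O.\tag{4.5}
$$

Enforceability on $O$ is preserved under positive multiples and uniform limits on $O$. It is also preserved by adding a continuous function which is nondecreasing along all curves $(t,x(t))$ in $O$ with $x$ being $L$-Lipschitz. Define

$$
H(w,\eta):=\sup\{c\in\mathbb R:\ \langle\eta,x\rangle-ct\text{ is enforceable at $w$ on }\Omega\}.\tag{4.6}
$$

Every $c<H(w,\eta)$ belongs to the set in (4.6), and clearly $H(w,\eta)\ge-L\|\eta\|$.

The Peano property, applied to translates of $h$, gives local solutions from every point. By Zorn's lemma and the bound $\|\dot x\|\le L$, each $h\in\mathcal N(w,\varepsilon)$ has an arc on $[0,1/(2L+2)]$ starting at the origin. This arc lies in $\Omega$, and so $H(w,\eta)\le L\|\eta\|$.

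The preservation properties now show that $H(w,\cdot)$ is positively homogeneous and $L$-Lipschitz. If $w_k\to w$, then $\mathcal N(w_k,\varepsilon/2)\subset\mathcal N(w,\varepsilon)$ for large $k$. A function enforceable at every $w_k$ is therefore enforceable at $w$, which proves (H1).

It remains to locate the subgradients of $H(w,\cdot)$. From now on $w$ is fixed.

**Lemma 4.6.** *Let $O\subset\Omega$ be open, put $d_O:=\operatorname{dist}(\cdot,\mathbb R^{1+m}\setminus O)$, and let $V$ be enforceable on a neighbourhood of each point of $O$. For all $\varepsilon\in(0,1]$ and $\sigma>0$, there is $h\in\mathcal N(w,\varepsilon)$ such that*

$$
V(z(b))-V(z(a))\ge-\sigma\max_{a\le t\le b}d_O(z(t))\tag{4.7}
$$

*for every $h$-arc with $z((a,b))\subset O$. In particular, $V$ is enforceable on $O$.*

*Proof.* Cover $O$ by countably many sets

$$
\Delta_j:=\{\delta_j>0\},\qquad\delta_j(t,x):=r_j-|t-t_j|-\frac{\|x-x_j\|}{2L},\qquad j\ge1,
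$$

such that $\overline{\Delta_j}$ lies in an open set $O_j\subset O$ on which $V$ is enforceable. Put

$$
\sigma_j:=\sigma\,2^{-j}(6j+1)^{-1}\min_{\overline{\Delta_j}}d_O.
$$

Choose $h_j\in\mathcal N(w,\varepsilon/j)$ satisfying (4.5) on $O_j$ with $\sigma_j$ in place of $\sigma$. Choose $\tau_j>0$ so that $V$ varies by at most $\sigma_j$ between points of $\overline{\Delta_j}$ at distance at most $4(1+L)\tau_j$. Set

$$
\beta_j:=\min\{\delta_j,-\delta_1,\dots,-\delta_{j-1}\},\qquad h:=w+\sum_j\min\{1,\beta_j^+/\tau_j\}\,(h_j-w).
$$

The sets $U_j:=\{\beta_j>0\}$ are disjoint. Hence the series converges uniformly and $h\in\mathcal N(w,\varepsilon)$.

By continuity, it suffices to prove (4.7) for an arc $z$ contained in $O$. Each $\delta_i\circ z$ increases at rate at least $1/2$ before $t_i$ and decreases at rate at least $1/2$ afterwards, so it takes each value at most twice. Finitely many $\Delta_j$ cover the arc. Therefore, up to finitely many points, $[a,b]$ is the disjoint union of finitely many sets $z^{-1}(U_j)$.

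Fix $j$. There are at most $6j$ times at which some $\delta_i\circ z$, $i\le j$, equals $0$ or $\pm\tau_j$. They divide $[a,b]$ into at most $6j+1$ intervals. Up to endpoints, $z^{-1}(U_j)$ is a union of some of these. On each interval in this union, one of two cases occurs.

- We have $\beta_j\circ z\ge\tau_j$ throughout. Then $z$ is an $h_j$-arc in $O_j$.
- Some $\delta_i\circ z$ stays in $[0,\tau_j]$ or in $[-\tau_j,0]$. Then the interval has length at most $4\tau_j$.

In both cases the increment of $V\circ z$ is at least $-\sigma_j$. Summing over the intervals, and over those $j$ for which the arc meets $U_j$, gives (4.7). The last claim follows since $d_O\le1$. ∎

In the next two lemmas, $Q\subset\mathbb R^m$ is nonempty, compact and convex, and

$$
\min_{q\in Q}\langle\eta,q\rangle\le H(w,\eta)\quad\forall\,\eta\in\mathbb R^m.\tag{4.8}
$$

A continuous function on $\mathbb R^{1+m}$ is *$Q$-increasing* if it is nondecreasing in every direction $(1,q)$ with $q\in Q$.

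**Lemma 4.7.** *Every $Q$-increasing function $V$ is enforceable on $\Omega$.*

*Proof.* By mollifying and adding a small positive multiple of $t$, we may assume that $V$ is smooth and $V_t+\langle V_x,q\rangle>0$ for all $q\in Q$. Let $z_0\in\Omega$ and $\eta:=V_x(z_0)$. By (4.8), we can choose $c$ with $-V_t(z_0)<c<H(w,\eta)$.

The function $\langle\eta,x\rangle-ct$ is enforceable on $\Omega$. At $z_0$, the difference $V-\langle\eta,x\rangle+ct$ has positive $t$-derivative and zero $x$-gradient. Near $z_0$ it is thus nondecreasing along all curves $(t,x(t))$ with $x$ being $L$-Lipschitz. So $V$ is enforceable near $z_0$, and Lemma 4.6 applies with $O=\Omega$. ∎

The following lemma is the central step.

**Lemma 4.8.** *Let $Q'\supset Q$ be open, $\varepsilon\in(0,1]$ and $\kappa>0$. There is $h\in\mathcal N(w,\varepsilon)$ such that, for every $h$-arc in $\Omega$, the set $\{t:\dot x(t)\notin Q'\}$ has measure at most $6\kappa$.*

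*Proof.* By separation and compactness, there are linear forms $\ell_1,\dots,\ell_N$ on $\mathbb R^{1+m}$, $N\ge1$, such that

$$
\min_i\ell_i(1,q)\ge1\quad\forall\,q\in Q,\qquad\min_i\ell_i(1,u)<0\quad\forall\,u\in\overline{\mathbb B}(0,L)\setminus Q'.\tag{4.9}
$$

Extend the list by $\ell_{k+N}:=\ell_k$, and choose $R$ with $|\ell_k|<R$ on $\Omega$ for all $k$.

*Step 1: a staircase function.* Define

$$
M_1:=1,\qquad n_k:=kM_k,\qquad M_{k+1}:=M_k(n_k+1),\qquad s_k:=2R/n_k.
$$

Choose $\theta_k\in(0,s_k)$ decreasing so rapidly that

$$
\sum_kn_k\theta_k\le\kappa,\qquad\sum_{j>k}n_j\theta_j<\theta_k\quad\forall\,k.\tag{4.10}
$$

Let $I_k$ be the union of the intervals $(js_k-R,\ js_k-R+\theta_k)$ for $j=0,\dots,n_k-1$, and put

$$
\psi_k(s):=\theta_k^{-1}\operatorname{meas}\big(I_k\cap(-\infty,s]\big),\qquad V:=\sum_k\theta_k\,\psi_k\circ\ell_k,\qquad O:=\Omega\cap\bigcup_k\ell_k^{-1}(I_k).
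$$

Then $V$ is continuous, $0\le V\le\kappa$, and $O$ is open.

At a point $z\in\Omega\setminus O$, each $\psi_k(\ell_k(z))$ belongs to $\{0,\dots,n_k\}$. We call it the $k$th *digit* of $z$. By (4.10), the order of the values of $V$ on $\Omega\setminus O$ is the lexicographic order of the digit sequences. Also, $(j_k)\mapsto\sum_kj_k\theta_k$ is a continuous injection on $\prod_k\{0,\dots,n_k\}$. Hence $V(\Omega\setminus O)$ lies in a Cantor set and contains no interval.

Near a point of $\ell_k^{-1}(I_k)$, the function $V-t$ agrees, up to a constant, with

$$
(\ell_k-t)+\sum_{j\ne k}\theta_j\,\psi_j\circ\ell_j,
$$

which is $Q$-increasing by (4.9). By Lemma 4.7, $V-t$ is enforceable near each point of $O$. Let $h$ be given by Lemma 4.6 for $V-t$, with $\sigma:=\min\{\kappa,1/(2L+2)\}$.

Let $z:[a,b]\to\Omega$ be an $h$-arc, and let $E$ be the compact set $\{t:z(t)\notin O\}$. If $E$ is empty, then (4.7) gives $b-a\le2\kappa$, and we are done. Assume that $E\ne\emptyset$.

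*Step 2: the arc spends little time in $O$.* Consider a component of $[a,b]\setminus E$, with endpoints $a'<b'$. At least one endpoint lies in $E$, so $d_O(z(t))\le(1+L)(b'-a')$ on the component. By (4.7),

$$
V(z(b'))-V(z(a'))\ge(b'-a')/2.\tag{4.11}
$$

We claim that $V\circ z$ is nondecreasing on $E$. Otherwise there are $t_1<t_2$ in $E$ and $\mu\notin V(\Omega\setminus O)$ with $V(z(t_2))<\mu<V(z(t_1))$. Let $a'$ be the last point of $E\cap[t_1,t_2]$ at which $V\circ z\ge\mu$. Let $b'$ be the first point of $E\cap[a',t_2]$ at which $V\circ z\le\mu$. Since $\mu$ is not attained on $E$, we have $a'<b'$, and $(a',b')$ is a component violating (4.11).

It follows that the increments in (4.11), over the components with both endpoints in $E$, sum to at most $\kappa$. There are at most two other components, each of length at most $2\kappa$. Therefore

$$
\operatorname{meas}([a,b]\setminus E)\le6\kappa.\tag{4.12}
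$$

*Step 3: the velocity on $E$.* Fix $i\le N$ and put $\lambda:=\ell_i\circ z$. Suppose that $\dot\lambda<0$ on a subset of $E$ of positive measure. By a countable decomposition, there are $\gamma>0$ and $E'\subset E$ of positive outer measure such that

$$
\lambda(t')\le\lambda(t)-\gamma(t'-t)\quad\text{for all }t<t'\text{ in }E'.
$$

Let $k\equiv i\pmod N$. Divide $E'$ into at most $M_k$ classes according to the first $k-1$ digits of $z(t)$. If $t<t'$ are in the same class, then $V(z(t))\le V(z(t'))$ by Step 2, and so $\psi_k(\lambda(t))\le\psi_k(\lambda(t'))$.

The function $\psi_k$ has a positive increment over every subinterval of $[-R,R]$ of length $s_k$. Hence $\lambda(t')\ge\lambda(t)-s_k$, and each class has diameter at most $s_k/\gamma$. The outer measure of $E'$ is thus at most

$$
M_ks_k/\gamma=2R/(k\gamma).
$$

Letting $k\to\infty$ gives a contradiction.

We conclude that $\ell_i(1,\dot x(t))\ge0$ for all $i$ and almost every $t\in E$. By (4.9), $\dot x(t)\in Q'$ for these $t$. Together with (4.12), this proves the lemma. ∎

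*Proof of Theorem 4.1, (1) ⇒ (2).* Let $H$ be given by (4.6), and let $u_0$ be a subgradient of $H(w,\cdot)$ at $\eta_0$. Suppose that $u_0\notin G(w)$. Choose $\delta>0$ with $\overline{\mathbb B}(u_0,\delta)\cap G(w)=\emptyset$, and take $Q$ from Lemma 2.2.

Then (4.8) holds, and $\langle\eta_0,u\rangle>H(w,\eta_0)$ on the compact, possibly empty, set $Q\cap G(w)$. As $G$ has closed graph, there are $c>H(w,\eta_0)$, $\varepsilon_0\in(0,1]$ and an open set $Q'\supset Q$ such that

$$
\langle\eta_0,u\rangle\ge c\quad\text{whenever }u\in Q'\cap G(w')\text{ and }\|w'-w\|\le\varepsilon_0.
$$

For $\varepsilon\le\varepsilon_0$ and $\kappa>0$, take $h$ from Lemma 4.8. Along every $h$-arc in $\Omega$, the increment of $\langle\eta_0,x\rangle-ct$ is at least $-6\kappa(L\|\eta_0\|+|c|)$. This function is therefore enforceable on $\Omega$, contradicting $c>H(w,\eta_0)$. So (H2) holds and $H$ is a Hamiltonian. ∎

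## 5 Conditions for the existence of a Hamiltonian

In two cases the criterion takes an elementary form.

**Proposition 5.1.** *Let $G:W\rightrightarrows\mathbb R^m$ be regular.*

**(1)** *If $m=1$, then $G$ has the Peano property if, and only if, there are a lower semicontinuous function $\alpha$ and an upper semicontinuous function $\beta$ such that $\alpha(w),\beta(w)\in G(w)$ for all $w$, and $[\alpha(w),\beta(w)]\subset G(w)$ whenever $\alpha(w)\le\beta(w)$.*

**(2)** *Suppose that $G(w)=\{g(w)\}$ on a dense set $W_0\subset W$. Let $K(w)$ be the convex hull of all limits of $g(w_k)$ with $W_0\ni w_k\to w$. Then $G$ has the Peano property if, and only if, $K(w)\subset G(w)$ for all $w\in W$.*

*Proof.* (1) A positively homogeneous function on $\mathbb R$ equals $\alpha\eta$ for $\eta\le0$ and $\beta\eta$ for $\eta\ge0$. Its subgradients are $\alpha$, $\beta$ and all $u$ with $\alpha\le u\le\beta$. Now apply Theorem 4.1.

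(2) If $K(w)\subset G(w)$ for all $w$, then the support function of $K(w)$ is a Hamiltonian. Conversely, any Hamiltonian satisfies $H(w,\eta)=\langle\eta,g(w)\rangle$ on $W_0$. By (H1), $H(w,\eta)\ge\langle\eta,u\rangle$ for all $w\in W$ and $u\in K(w)$. Each such $u$ is a subgradient at $\eta=0$, and so lies in $G(w)$. ∎

Statement (2) shows that convexification cannot be avoided for loops which are uniquely solvable on a dense set. In Example 3.1, the set $K(0)$ contains the origin and $G(0)$ does not.

When the algebraic equation has several branches, degree theory supplies Hamiltonians. Call a bounded open set $U\subset\mathbb R^p$ *essential* for $(t,w)$ if $w\notin F_t(\partial U)$ and the Brouwer degree $\deg(F_t,U,w)$ is nonzero. Large balls are essential whenever $\limsup_{\|\xi\|\to\infty}\|Df(t,\xi)\|/\|\xi\|<1$. For totally disconnected fibres, the idea of the next result is that of [4].

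**Proposition 5.2.** *Assume (L1) and (L2). Suppose that, for all $t\ge0$ and $w\in\operatorname{im}(C,D_{\rm e})$, there is an essential set, and $f(t,\Sigma)$ is convex for every connected component $\Sigma$ of $F_t^{-1}(w)$. Then the hypotheses of Theorem 4.2 hold.*

The convexity assumption is automatic if $m=1$ or if the fibres are countable.

*Proof.* Let $\mathcal U$ be the countable family of finite unions of open balls with rational centres and radii. By excision, every essential set contains an essential member of $\mathcal U$. Define

$$
H_t(w,\eta):=\inf\Big\{\max_{\xi\in\overline U}\langle\eta,f(t,\xi)\rangle:\ U\in\mathcal U\text{ is essential for }(t,w)\Big\}.
$$

For fixed $U$, being essential is an open condition on the pair $(F_t|_{\overline U},w)$, and $t\mapsto F_t|_{\overline U}\in C(\overline U,\mathbb R^p)$ is measurable. This gives (H1) and the required measurability.

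Fix $(t,w)$. Call a component $\Sigma$ *essential* if each of its neighbourhoods contains an essential set. We claim that every essential set $U$ contains an essential component.

If not, each component of the compact set $U\cap F_t^{-1}(w)$ has an open neighbourhood containing no essential set. Components of a compact set have arbitrarily small relatively open and closed neighbourhoods. So $U\cap F_t^{-1}(w)$ splits into finitely many disjoint compact pieces, each lying in an open set which contains no essential set. Additivity of the degree gives $\deg(F_t,U,w)=0$, a contradiction.

The claim and the continuity of $f(t,\cdot)$ show that

$$
H_t(w,\eta)=\inf_{\Sigma\text{ essential}}\ \max_{u\in f(t,\Sigma)}\langle\eta,u\rangle.
$$

Now (H2) follows from Lemma 2.1. ∎

**Example 5.3.** **(a)** Let $W=\mathbb R$ and $m=1$. Put $G(w)=\{\pm1\}$ for $w<0$, $G(w)=\{\pm2\}$ for $w>0$, and $G(0)=\{\pm1,\pm2\}$. No nonempty-valued selection of $G$ is lower semicontinuous at $0$, and none is upper semicontinuous at $0$ with a convex value there. Nevertheless, $G$ has the Peano property: take $H(w,\eta)=-|\eta|$ for $w\le0$ and $H(w,\eta)=-2|\eta|$ for $w>0$.

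**(b)** Let $m=p$ and $f(\xi)=(\tanh\xi_1,\dots,\tanh\xi_p)$, and let $D$ be arbitrary. We show that every fibre of $F$ is finite. Otherwise, being a compact analytic set, a fibre $F^{-1}(w)$ contains a nonconstant analytic arc $\xi(s)$. Let $\zeta_1,\dots,\zeta_r$, $r\ge1$, be a basis over $\mathbb Q$ of the span of the functions $\xi_i-\xi_i(0)$.

Each $\tanh\xi_i$ is algebraic over $\mathbb C(e^{\zeta_1},\dots,e^{\zeta_r})$. Since $\xi=w+Df(\xi)$, so is each $\zeta_j$. Thus $\mathbb C(\zeta_1,\dots,\zeta_r,e^{\zeta_1},\dots,e^{\zeta_r})$ has transcendence degree at most $r$ over $\mathbb C$. By Ax's theorem [3], this degree is at least $r+1$ for $\mathbb Q$-linearly independent power series without constant term. This is a contradiction.

Hence Proposition 5.2 applies. As $f$ is bounded, (1.1) has a solution on $[t_0,\infty)$ for all matrices, all $v\in L^\infty_{\rm loc}$ and all initial states. ◇

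## A Appendix

### A.1 Proof of Lemma 2.2

Subtracting $\langle\cdot,u_0\rangle$ from $\phi$, we may assume that $u_0=0$. If $\eta_0=0$, then $\phi\ge0$ by homogeneity, and $Q=\{0\}$ will do.

Otherwise we may take $\|\eta_0\|=1$. Testing the subgradient inequality in the directions $\pm\eta_0$ gives $\phi(\eta_0)=0$. Let $Q$ be the convex hull of the union of

$$
Q_0:=\{q:\ q\perp\eta_0,\ \|q\|\le\delta\}\qquad\text{and}\qquad Q_1:=\overline{\mathbb B}((R+1)\eta_0,R).
$$

Since $\langle\eta_0,\cdot\rangle$ vanishes on $Q_0$ and is at least $1$ on $Q_1$, the second assertion holds.

There is $\theta\in(0,1)$ such that every unit vector $\eta$ with $\langle\eta,\eta_0\rangle>\theta$ has the form $s(\eta_0+e)$, with $s>0$ and $e\perp\eta_0$ so small that $\phi(\eta_0+e)\ge-\delta\|e\|$. For these $\eta$,

$$
\phi(\eta)\ge-s\delta\|e\|=\min_{q\in Q_0}\langle\eta,q\rangle.
$$

For all other unit vectors, $\min_{q\in Q_1}\langle\eta,q\rangle\le(R+1)\theta-R$. This is at most $\min_{\|\eta\|=1}\phi(\eta)$ when $R$ is large. ∎

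### A.2 Proof of Corollary 4.4

Suppose that $\Gamma$ exists. The map $(t,x)\mapsto g(t,x,\Gamma(h(t,x)))$ is lower semicontinuous and locally bounded, with nonempty compact values. A differential inclusion with such a right-hand side has local solutions [5, 17], and Filippov's selection theorem provides $y$.

Conversely, take $n=p+1$ and $g(t,x,y)=(y,\|y\|^2)$. The regular map

$$
G(w):=\{(\xi,\|\xi\|^2):\xi\in F^{-1}(w)\}
$$

then has the Peano property, and hence a Hamiltonian $H$. Define the locally Lipschitz functions

$$
\psi_w(y):=H(w,(-2y,1))+\|y\|^2.
$$

Let $q\in\partial\psi_w(y)$ and $\xi:=y-q/2$. Then $\xi$ is a subgradient of $H(w,(\cdot,1))$ at $-2y$. By homogeneity, $(\xi,\alpha)$ is a subgradient of $H(w,\cdot)$ at $(-2y,1)$, where

$$
\alpha:=H(w,(-2y,1))+2\langle y,\xi\rangle.
$$

By (H2), $\xi\in F^{-1}(w)$ and $\alpha=\|\xi\|^2$. Consequently,

$$
\psi_w(y)=\|y-\xi\|^2\qquad\text{and}\qquad\|q\|=2\sqrt{\psi_w(y)}.\tag{A.1}
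$$

Subgradients exist on a dense set, so $\psi_w\ge\operatorname{dist}(\cdot,F^{-1}(w))^2$ everywhere. Thus $\Gamma(w):=\psi_w^{-1}(0)$ is a closed subset of $F^{-1}(w)$.

Given $y$ and $\varepsilon>0$, let $y'$ minimise $\sqrt{\psi_w}+\frac12(\|\cdot-y\|^2+\varepsilon^2)^{1/2}$. If $\psi_w(y')>0$, then $\psi_w$ has a subgradient at $y'$ of norm at most $\sqrt{\psi_w(y')}$, contrary to (A.1). So $y'\in\Gamma(w)$. Comparing the values at $y'$ and $y$, and letting $\varepsilon\to0$, we obtain

$$
\Gamma(w)\ne\emptyset,\qquad\operatorname{dist}(y,\Gamma(w))\le2\sqrt{\psi_w(y)}.
$$

Finally, if $y\in\Gamma(w)$ and $w_k\to w$, then $\psi_{w_k}(y)\to0$ by (H1). Hence $\operatorname{dist}(y,\Gamma(w_k))\to0$, and $\Gamma$ is lower semicontinuous. ∎
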